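# Multivariate scale two-sample testing with arbitrarily missing data: the minimax rate up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies two-sample testing for a difference between covariance matrices when individual entries may be missing and nothing is assumed about the missingness mechanism. Consider two samples of size $n$ in dimension $d\ge2$, with a proportion $\varepsilon_j\in\{0\}\cup[1/n,1]$ of variable $j$ missing. The alternatives are symmetric laws with Gaussian-type concentration, including centred normal laws with bounded spectrum. We show that the smallest detectable squared Frobenius distance is of order
$$\frac dn+\sum_{j=1}^d\min\Big\{1,\ \varepsilon_j^2+\varepsilon_j\sqrt{d/n}\Big\},$$
up to replacing each $\varepsilon_j$ by $\varepsilon_j\log(e/\varepsilon_j)$. The tests attaining the upper bound control the Type I error in finite samples, for every common distribution and every mechanism. For $n\le d$ the test runs in polynomial time. For $n>d$ our polynomial-time test with this rate also needs concentration under the null. The lower bound persists, up to logarithms of $nd$, when the data are in fact missing completely at random. Finally, for concentrated null laws, polynomially smaller differences are detectable in some regimes if validity is required only for mechanisms that act independently on each individual.

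## 1 Introduction

The reason why a value is missing is seldom known, and a test that relies on the wrong reason can reject far too often. Zeng, Adams and Bodenham [17, 18] avoid this risk by declaring significance only when every way of filling in the missing values is significant. In [18] they apply this principle to the univariate scale problem, using tight bounds on the Ansari–Bradley statistic. Their simulations show good power with up to about 10% of the data missing, and they leave multivariate scale differences as an open direction.

The multivariate problem has two new features. A small proportion of missing entries can affect nearly every individual. Also, a difference between covariance matrices can be detected long before it can be estimated, so the signal may be much smaller than the sampling noise.

Bounding a particular statistic does not show whether a loss of power is due to that statistic or to the missing data. We therefore ask what *any* test can detect if it must be valid regardless of the missing values.

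We answer this question, up to logarithmic factors, for equal sample sizes and symmetric alternatives with Gaussian-type concentration. Suppose first that each variable has the same missing proportion $\varepsilon\ge1/n$. Up to factors of $\log(e/\varepsilon)$, the smallest detectable squared Frobenius distance is
$$d\cdot\min\Big\{1,\ \frac1n+\varepsilon\sqrt{\frac dn}+\varepsilon^2\Big\}.$$
The term $1/n$ is the complete-data rate. The term $\varepsilon^2$ remains at every sample size, because the missing entries can conceal a real difference. The middle term dominates when $(nd)^{-1/2}\ll\varepsilon\ll(d/n)^{1/2}$. It arises because the missing entries can be aligned with the sampling noise in the covariance matrices.

One consequence is that no fixed proportion of missing data is harmless in high dimensions. For small $\rho$, complete data reveal a squared distance $\rho^2d$ with $n$ of order $\rho^{-2}$, whatever the dimension. With a proportion $\varepsilon$ missing, every valid test needs $n$ of order at least $d\varepsilon^2/\rho^4$.

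We also locate the source of this cost. Up to logarithms of $nd$, a valid test pays it even when the entries happen to be missing completely at random. Part of it disappears if the mechanism is known to treat individuals independently, even though it may still depend on the missing values. We prove this last statement for $n\ge2d$ and concentrated null laws.

## 2 Background

### 2.1 The multivariate scale two-sample testing problem

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent vectors in $\mathbb R^d$. Let $Z$ be the $2n\times d$ matrix with rows $Z_a=X_a$ and $Z_{n+a}=Y_a$. The null hypothesis is $P=Q$, with no restriction on the common law. In particular, ties are allowed.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The rows of a matrix $W$ indexed by $S$ form the matrix $W_S$.

**Definition 2.1.** Fix $\kappa\ge2$. The class $\mathcal P_\kappa$ consists of the laws that are symmetric about the origin and satisfy
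$$\mathbb E\exp\{s(f-\mathbb Ef)\}\le\exp(\kappa s^2/2)$$
for every real $s$ and every 1-Lipschitz $f:\mathbb R^d\to\mathbb R$.

This class contains $\mathrm N(0,\Sigma)$ whenever $\|\Sigma\|\le\kappa$. Power is assessed for $P,Q\in\mathcal P_\kappa$, in terms of
$$\Delta=\operatorname{Cov}(P)-\operatorname{Cov}(Q),\qquad r=\|\Delta\|_F.$$

Unknown locations and asymmetry can be removed by passing to $(X_{2a-1}-X_{2a})/\sqrt2$, and likewise for $Y$. For even $n$, this preserves $\Delta$ and the concentration inequality, halves the sample size, and at most doubles the missing proportions.

### 2.2 The complete-data statistic

A *labelling* is a vector $\sigma\in\{-1,1\}^{2n}$ with $\sigma_{n+a}=-\sigma_a$ for $a\le n$. The observed labelling $\sigma^0$ equals $1$ on the first $n$ rows. For a $2n\times d$ matrix $W$, define
$$D(W,\sigma)=\frac1n\sum_a\sigma_aW_aW_a^\top,$$
$$q(W,\sigma)=\frac1{n^2}\sum_{a\ne b}\sigma_a\sigma_b\langle W_a,W_b\rangle^2=\|D(W,\sigma)\|_F^2-\frac1{n^2}\sum_a|W_a|^4.\tag{1}$$
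Apart from normalisation, $q(Z,\sigma^0)$ is the leading part of the statistic of Li and Chen [10].

### 2.3 Missingness mechanisms

A *mechanism* is any conditional law, given $Z$, for the set of missing entries. It is *row-wise* if the $2n$ pairs consisting of a row and its set of missing entries are independent. A row-wise mechanism may be missing not at random. A *completion* is a matrix that agrees with all the observed entries.

**Definition 2.2.** Let $k_j$ be the number of missing entries in column $j$, and let $\varepsilon_j\in\{0\}\cup[1/n,1]$. A mechanism has *rates* $\varepsilon=(\varepsilon_1,\dots,\varepsilon_d)$ if $\mathbb E(k_j/2n)^2\le\varepsilon_j^2$ for all $j$.

This covers the deterministic restriction $k_j\le2n\varepsilon_j$. It also covers row-wise mechanisms under which each entry of column $j$ is missing with probability at most $\varepsilon_j/2$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$.

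**Definition 2.3.** A test is *valid* if it rejects with probability at most $\alpha$ for every $P=Q$ and every mechanism. It *detects $u$ at rates $\varepsilon$* if it rejects with probability at least $1-\beta$ whenever $P,Q\in\mathcal P_\kappa$, $r^2\ge u$ and the mechanism has rates $\varepsilon$. The infimum of the values $u$ detected by some valid test is denoted by $r_*^2(\varepsilon)$.

A test that rejects only when a fixed level-$\alpha$ test rejects every completion is valid. Lower bounds for valid tests therefore apply to the whole framework of [17, 18].

### 2.4 Related work

For complete Gaussian data, Cai and Ma [2] obtain the rate $d/n$ in the one-sample problem. Butucea and Zgheib [1] treat structured covariance alternatives with entries missing completely at random. Zeng, Adams and Bodenham [19] bound the maximum mean discrepancy over completions. Schrab and Kim [14] make permutation tests robust to corrupted observations by adding a sensitivity margin, a device we also use.

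Liu et al. [11] study mean estimation when an adversary hides or changes individual entries, and relate that problem to couplings. Diakonikolas et al. [5] treat regression in the same model. Covariance estimation with randomly missing or contaminated entries is studied in [12], and estimation under mixtures of random and non-random missingness in [4, 15]. These works concern estimation rather than detection below the estimation error.

The closest testing results concern corruption of entire rows. Diakonikolas and Kane [6] show that covariance testing then needs order $d^2$ observations at constant separation and contamination. Canonne et al. [3] determine the sample complexity of robust mean testing up to logarithms. They find a counterpart of our middle term, and a gap between adaptive and oblivious adversaries that motivated Section 4. A related intermediate regime occurs in tolerant testing [8]. Results for corrupted rows do not cover our setting, in which every row may be incomplete.

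Our proofs borrow three further ideas: Marton's sequential coupling [13], resilience conditions on subsets of the data [7], and Lipschitz extension of a statistic by convex programming, as used in differential privacy [9].

## 3 Main Results

Throughout, $c$, $C$ and the constants implicit in $\lesssim$ and $O(\cdot)$ are positive and depend only on $\alpha,\beta,\kappa$. Put
$$\tau=\sqrt{d/n},\qquad\ell_j=\log(e/\varepsilon_j),\qquad\tilde\varepsilon_j=\varepsilon_j\ell_j,$$
with $\ell_j=\infty$ when $\varepsilon_j=0$, and $0\cdot\infty=0$. For $v\in[0,1]^d$, define
$$R(v)=\frac dn+\sum_{j=1}^d\min\{1,\ v_j^2+\tau v_j\}.$$

**Theorem 3.1.** For all $n\ge1$, $d\ge2$ and all rates $\varepsilon$ as in Definition 2.2,
$$c\,R(\varepsilon)\ \le\ r_*^2(\varepsilon)\ \le\ C\,R(\tilde\varepsilon).$$

*Proof.* Combine Theorem 3.2(a) with Theorem 3.4 when $n\le d$, and with Theorem 3.6 when $n>d$. ∎

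The tests below are tuned using $\kappa$ and $\varepsilon$, which are fixed in advance. For the tests in this section, a wrong choice can reduce power but cannot affect validity.

### 3.1 Bounding the power of every valid test

The lower bound needs Type I error control at only one null distribution.

**Theorem 3.2.** Let $d\ge2$. Suppose a test has level $\alpha$ at $P=Q=\mathrm N(0,I)$ under every mechanism. In each case below there is a matrix $\Sigma$ with $\|\Sigma\|\le2$ such that the power at $P=\mathrm N(0,I)$, $Q=\mathrm N(0,\Sigma)$ is less than $1-\beta$.

(a) $\|\Sigma-I\|_F^2\ge cR(\varepsilon)$, under a suitable mechanism with rates $\varepsilon$.

(b) $\|\Sigma-I\|_F^2\ge cR\big(\varepsilon/\log^2(2nd)\big)$, when each entry of column $j$ is missing with probability $\varepsilon_j/2$, independently of everything else.

*Proof.* See Section B of the Supplementary Material. ∎

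### 3.2 Determining significance by convex programming

One entry can change $q$ by an unbounded amount. We replace $q$ by a statistic that is close to it on typical data, up to a term free of the labels, and that changes little when any entry changes.

Let $K\ge1$ be a sufficiently large constant, and put
$$t=K\sqrt{n(n+d)},\qquad L_j=K\sqrt{\ell_j},\qquad J=\{j:(1+\tau)\tilde\varepsilon_j\le1\}.$$
Given a data matrix, discard the columns outside $J$ and truncate column $j$ to $[-L_j,L_j]$. Call the result $V$. For any matrix $W$, let $G(W)$ be $WW^\top$ with its diagonal set to zero.

**Definition 3.3.** For $n\times|J|$ matrices $W$ and $U$, define
$$H(W)=\max_B\big\{2\langle B,WW^\top\rangle-\|B\|_F^2\big\},$$
$$\Phi(U)=\min_{W:\,|W_{aj}|\le L_j}\Big\{H(W)+4t\sum_{a,j}\big[(W_{aj}-U_{aj})^2+L_j|W_{aj}-U_{aj}|\big]\Big\}.$$
Here $B$ ranges over symmetric matrices with zero diagonal and $\|B\|\le t$. Let $V_+$ and $V_-$ contain the rows of $V$ that $\sigma$ labels $1$ and $-1$, and set
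$$T(Z,\sigma)=\frac2{n^2}\{\Phi(V_+)+\Phi(V_-)\}.$$

Let $\hat Z$ be the completion with zeros in the missing entries. Draw $\nu=\lceil1/\alpha\rceil$ independent uniform labellings $\sigma^1,\dots,\sigma^\nu$. Reject when
$$T(\hat Z,\sigma^0)>\max_{1\le i\le\nu}T(\hat Z,\sigma^i)+2\gamma,\qquad\gamma=\frac{48t}{n^2}\sum_{j\in J}k_jL_j^2.\tag{2}$$

**Theorem 3.4.** For all $n$ and $d$, the test (2) is valid. It detects $CR_1$ at rates $\varepsilon$, where
$$R_1=\frac dn+\sum_j\min\{1,(1+\tau)\tilde\varepsilon_j\}.$$
If $n\le d$, then $R_1\le2R(\tilde\varepsilon)$.

*Proof.* See Section C of the Supplementary Material. ∎

**Remark 1.** The map $W\mapsto2\langle B,WW^\top\rangle+2t\|W\|_F^2$ is convex for every feasible $B$. Hence $\Phi$ is the value of a convex program, whose objective is evaluated by semidefinite programming. It suffices to compute $T$ to accuracy $d/n$ and add $2d/n$ to the margin in (2). The test therefore runs in polynomial time.

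### 3.3 Determining significance when the sample size exceeds the dimension

When $n$ is much larger than $d$, the rate $R_1$ can be far from optimal. We then search for a single well-behaved completion that is significant by a sufficient margin. Let $h(s)=s\log(2en/s)$, with $h(0)=0$.

**Definition 3.5.** A $2n\times d$ matrix $W$ is *regular on* a set $S$ of rows if
$$\|W_S\|^2\le K\{d+h(|S|)\}\quad\text{and}\quad\sum_{a\in S}W_{aj}^2\le Kh(|S|)\ \text{ for all }j.$$
A symmetric matrix $M$ is *flat for $W$* if $\|M\|\le K\tau$ and
$$\sum_{j:\,\varepsilon_j>0}\ \sum_a\Big(\frac{|(WM)_{aj}|}{K\tau}-\sqrt{\ell_j}\Big)_+^2\le Kn\sum_j\tilde\varepsilon_j.$$
The matrix $W$ is *admissible* if it is regular on every $S$, and at least a fraction $1-\alpha$ of the labellings satisfy
$$D(W,\sigma)\text{ is flat for }W\quad\text{and}\quad q(W,\sigma)\le Kd/n.\tag{3}$$

For a vector of counts $k$, put
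$$x_j=(k_j/n+2\varepsilon_j)\ell_j,\qquad b(k)=\sum_j(x_j^2+\tau x_j).$$
Choose $K$ sufficiently large, and then $K'$ sufficiently large in terms of $K$. Reject when
$$b(k)\le KR(\tilde\varepsilon)\quad\text{and some admissible completion }W\text{ has }q(W,\sigma^0)>K'R(\tilde\varepsilon).\tag{4}$$

**Theorem 3.6.** If $n\ge d$, the test (4) is valid and detects $CR(\tilde\varepsilon)$ at rates $\varepsilon$.

*Proof.* See Section D of the Supplementary Material. ∎

Validity does not require the true data to be admissible. The proof compares the completion found by the test with a second admissible matrix, chosen without reference to the labels.

## 4 Scale tests under further assumptions

Admissibility involves exponentially many conditions. If the null distribution is restricted to $\mathcal P_\kappa$, a semidefinite program suffices. If the mechanism is also row-wise, the rate improves.

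**Theorem 4.1.** (a) Let $n\ge d$. There is a polynomial-time test that has level $\alpha$ for all $P=Q\in\mathcal P_\kappa$ under every mechanism, and that detects $CR(\tilde\varepsilon)$ at rates $\varepsilon$.

(b) Let $n\ge2d$, and put
$$R_2=\frac dn+\sum_j\Big(\tilde\varepsilon_j^{\,2}+\tilde\varepsilon_j\frac dn\Big).$$
There is a polynomial-time test that has level $\alpha$ for all $P=Q\in\mathcal P_\kappa$ under every row-wise mechanism. Its power is at least $1-\beta$ whenever $P,Q\in\mathcal P_\kappa$, $r^2\ge CR_2$ and the mechanism is row-wise with rates $\varepsilon$.

*Proof.* See Section E of the Supplementary Material. ∎

For example, take $n=d^2$ and $\varepsilon_j=1/d$, with entries missing completely at random as in Theorem 3.2(b). The test in Theorem 4.1(b) has power at squared distance of order $d^{-1}\log^2(ed)$. Every valid test that requires all completions to be significant fails at some squared distance of order at least $d^{-1/2}/\log^2(ed)$. Thus the all-completions principle can cost a polynomial factor more than protection against every row-wise mechanism, including those that are missing not at random.

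## 5 Conclusion

We have determined the minimax separation for multivariate scale testing with arbitrarily missing entries, for equal sample sizes and alternatives in $\mathcal P_\kappa$. The upper and lower bounds differ only by logarithms of the missing rates. The tests attaining the upper bound need no assumption on the null distribution or on the mechanism.

Three questions are not settled here. The first is whether the logarithms in Theorem 3.1 can be removed. The second is whether, for $n\gg d$, one test can be distribution-free, rate-optimal and computable in polynomial time. The third is the exact rate for row-wise mechanisms, for which Theorem 4.1(b) gives only an upper bound. We have not optimised the constants, and practical tuning would need numerical study.

## Supplementary Material

In the proofs, "with high probability" means with probability at least $1-\delta$, for a sufficiently small constant $\delta=\delta(\alpha,\beta)$. Other constants may depend on $\delta$. The number of such events used is bounded in terms of $\alpha$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

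### A Bounds for complete data

In this section the rows are independent and centred, and satisfy $\mathbb Ee^{\langle u,Z_a\rangle}\le e^{\kappa|u|^2/2}$ for all $u$. Write $\Sigma_a=\operatorname{Cov}(Z_a)$ and $\xi_a=Z_aZ_a^\top-\Sigma_a$. Then $\|\Sigma_a\|\le\kappa$ and $\|\Delta\|\le\kappa$.

We use the standard bound given by Bernstein's inequality on a net of the sphere [16, Section 4.6]. For a fixed set $S$, fixed signs and $x\ge0$, with probability at least $1-2e^{-x}$,
$$\Big\|\sum_{a\in S}\sigma_a\xi_a\Big\|\lesssim\sqrt{|S|(d+x)}+d+x.\tag{5}$$
Taking all signs positive shows that, with the same probability,
$$\|Z_S\|^2\lesssim|S|+d+x.\tag{6}$$
The bound (6) applies to a single column with $d$ replaced by $1$.

We also use the following tail bound. If $\varepsilon_j>0$, $p=\ell_j+2$ and $\|g\|_p\le L/e$, then
$$\mathbb E\big[g^2\mathbf 1\{|g|>L\}\big]\le L^{2-p}\,\mathbb E|g|^p\le L^2\varepsilon_j.\tag{7}$$

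**Lemma A.1.** With high probability, $|q(Z,\sigma^0)-r^2|\lesssim\tau^2+r\tau$. For an independent uniform labelling $\sigma$, $\mathbb E|q(Z,\sigma)|\lesssim\tau^2$.

*Proof.* For fixed symmetric $M$ and $a\ne b$,
$$\mathbb E\langle\xi_a,M\rangle^2\lesssim d\|M\|_F^2,\qquad\mathbb E\langle\xi_a,\xi_b\rangle^2\le\mathbb E\langle Z_a,Z_b\rangle^4\lesssim d^2.\tag{8}$$
For the first bound, diagonalise $M$ and use the triangle inequality in $L^2$. The absolute eigenvalues of $M$ sum to at most $\sqrt d\,\|M\|_F$. For the second, $\langle\xi_a,\xi_b\rangle$ is obtained from $\langle Z_a,Z_b\rangle^2$ by centring in each argument, and $\mathbb E\langle Z_a,Z_b\rangle^4\lesssim\mathbb E|Z_b|^4\lesssim d^2$.

Fix $\sigma$ and put $\bar\sigma=n^{-1}\sum_{a\le n}\sigma_a$. Expanding (1) gives
$$q-\bar\sigma^2r^2=-\frac1{n^2}\sum_a\|\Sigma_a\|_F^2+\frac2{n^2}\sum_a\sigma_a\langle\xi_a,\,n\bar\sigma\Delta-\sigma_a\Sigma_a\rangle+\frac1{n^2}\sum_{a\ne b}\sigma_a\sigma_b\langle\xi_a,\xi_b\rangle.$$
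The terms of the second sum are uncorrelated. So are the terms of the third sum that belong to different unordered pairs. By (8),
$$\|q-\bar\sigma^2r^2\|_2\lesssim\tau^2+|\bar\sigma|r\tau.$$
The first claim follows on taking $\bar\sigma=1$. The second follows because $\mathbb E\bar\sigma^2r^2=r^2/n\le\kappa^2\tau^2$. ∎

### B Proof of the lower bound

#### B.1 Coupling one column

Let $y\sim\mathrm N(0,I_n+\Gamma)$, where $\Gamma\succeq-I_n/2$, and let $\omega_a$ be the Euclidean norm of row $a$ of $\Gamma$. Given $y_1,\dots,y_{a-1}$, the entry $y_a$ has a normal density $\phi_a$ with mean $\mu_a$ and variance $s_a^2\ge1/2$.

The formula for normal conditioning gives
$$v_a:=\operatorname{Var}(\mu_a)\le2\omega_a^2,\qquad s_a^2=1+\Gamma_{aa}-v_a.$$
The second relation also gives $v_a\le\omega_a+1/2$. Together these imply $v_a\le2\omega_a$, and so $|s_a^2-1|\le3\omega_a$. With $\phi$ the standard normal density,
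$$\lambda_a:=\log\frac{\phi_a(y_a)}{\phi(y_a)}=-\log s_a+\frac{(s_a^2-1)y_a^2+2\mu_ay_a-\mu_a^2}{2s_a^2}\le3\omega_a(1+y_a^2)+2|\mu_ay_a|.\tag{9}$$

Given $\pi\in[0,1/2]$, construct a vector $y'$ one entry at a time.

1. *Mark* entry $a$ with probability $\pi$, independently of everything else.
2. If it is unmarked, set $y'_a=y_a$ with probability $\min\{1,e^{-\lambda_a}/(1-\pi)\}$. Otherwise call this unmarked entry *forced*.
3. If the entry is marked or forced, draw $y'_a$ from the density proportional to $\phi-\min\{\phi,(1-\pi)\phi_a\}$.

Given the earlier steps, the value retained in step 2 has subdensity $\min\{\phi,(1-\pi)\phi_a\}$. Hence $y'_a$ has conditional density $\phi$, and $y'\sim\mathrm N(0,I_n)$. Given $y$, the entries are forced independently, with probabilities at most $(\lambda_a-\pi)_+$.

#### B.2 The alternatives

Put $e_j=\varepsilon_j$ for part (a), and $e_j=\varepsilon_j/\log^2(2nd)$ for part (b). It suffices to obtain separation of the order of each of
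$$\text{(i) }d/n,\qquad\text{(ii) }\sum_j\min\{1,\tau e_j\},\qquad\text{(iii) }\sum_je_j^2.$$
Let $c_0\le1/2$ be a small constant. For (iii), take $\Sigma=I+c_0\operatorname{diag}(e_j)$. The columns of the second sample are then independent and have the form in B.1, with $\Gamma_j=c_0e_jI_n$.

For (i) and (ii), let $\mathcal I$ index the $\lfloor d/2\rfloor$ largest rates, and let $m=d-|\mathcal I|$. In the second sample, let the columns outside $\mathcal I$ form an $n\times m$ standard normal matrix $U$. For $j\in\mathcal I$, let column $j$ be
$$\eta_jU\theta_j/\sqrt m+\sqrt{1-\eta_j^2}\;\zeta_j,$$
where the $\zeta_j$ are independent standard normal vectors. Take $\eta_j^2=c_0/n$ for (i), and $\eta_j^2=c_0\min\{1,\tau e_j\}$ for (ii).

For fixed $\Theta=(\theta_j)_{j\in\mathcal I}$, the rows are independent with law $\mathrm N(0,\Sigma_\Theta)$, where
$$\|\Sigma_\Theta\|^{1/2}\le1+\sqrt{c_0/m}\,\|\Theta\|,\qquad\|\Sigma_\Theta-I\|_F^2\ge\frac2m\sum_{j\in\mathcal I}\eta_j^2|\theta_j|^2.$$
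Now give $\Theta$ independent standard normal entries. Call $\Theta$ *good* if
$$\|\Theta\|\le2\sqrt m/\delta\quad\text{and}\quad\sum_j\eta_j^2|\theta_j|^2/m\ge c\sum_j\eta_j^2.$$
The first condition fails with probability at most $\delta$, since $\mathbb E\|\Theta\|\le2\sqrt m$. For the second, Chernoff's bound gives $\Pr(|\theta_j|^2<2cm)\le\sqrt{2ec}\le\delta/2$ for small $c$. By Markov's inequality, such indices carry more than half of $\sum_j\eta_j^2$ with probability at most $\delta$.

Thus $\Theta$ is good with probability at least $1-2\delta$. For small $c_0$, every good $\Theta$ gives $\|\Sigma_\Theta\|\le2$. It also gives the required separation, because $\mathcal I$ contains the largest third of the rates.

After averaging over $\Theta$, the columns in $\mathcal I$ are independent given $U$. They have the form in B.1, with
$$\Gamma_j=\eta_j^2(UU^\top/m-I_n).$$
For the other columns put $\Gamma_j=0$.

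We show that the power, averaged over $\Theta$, is at most $\alpha+\delta$. Some good $\Theta$ then has power at most $(\alpha+\delta)/(1-2\delta)<1-\beta$. In case (iii) no averaging is needed.

#### B.3 Case (i)

We have $\mathbb E\|UU^\top/m-I_n\|_F^2=n(n+1)/m$, and $x-\log(1+x)\le x^2$ for $x\ge-1/2$. The Kullback–Leibler divergence of the averaged alternative from the null is therefore at most
$$\tfrac12\sum_j\mathbb E\|\Gamma_j\|_F^2\le c_0^2.$$
By Pinsker's inequality the total variation distance is at most $\delta$ for small $c_0$. Removing entries independently of the data cannot increase it. This proves case (i) of both parts.

#### B.4 Cases (ii) and (iii) of part (a)

Apply B.1 with $\pi=0$ to each column of the second sample, conditionally on $U$ in case (ii). Declare the forced entries missing. The modified sample is standard normal, and it agrees with the original on all observed entries.

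Under the null, use the mechanism given by the conditional law of the forced entries given the modified sample. The observed data then have the same law as under the averaged alternative. The average power is therefore at most $\alpha$.

It remains to check the rates under each *fixed* good alternative. We claim that
$$\|\omega_a\|_4+\|\mu_a\|_4\lesssim c_0\varepsilon_j\quad\text{in column }j.\tag{10}$$
In case (iii) this is immediate, since $\omega_a=c_0\varepsilon_j$ and $\mu_a=0$.

In case (ii), the entries of $UU^\top/m-I_n$ have $L^4$ norm $O(m^{-1/2})$. Hence $\|\omega_a\|_4\lesssim\eta_j^2/\tau\le c_0\varepsilon_j$.

Next, $\mu_a$ is linear in the column, with coefficients depending only on $UU^\top$. By rotational invariance of $U$, we may replace $\theta_j$ by $|\theta_j|u$, where $u$ is an independent uniform unit vector. A linear functional of $\sqrt m\,u$ has fourth moment at most that of the same functional of a standard normal vector. Since $|\theta_j|\lesssim\sqrt m$, it follows that $\mathbb E(\mu_a^4\mid U)\lesssim v_a^2\lesssim\omega_a^4$. This proves (10).

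Each $y_a$ is centred normal with variance at most 2. By (9), (10) and Hölder's inequality, $\|(\lambda_a)_+\|_2\le Cc_0\varepsilon_j$. Entries are forced independently given the data, so
$$\mathbb Ek_j^2\le(Cc_0n\varepsilon_j)^2+Cc_0n\varepsilon_j\le(2n\varepsilon_j)^2$$
for small $c_0$. The last step uses that $n\varepsilon_j$ is zero or at least one.

#### B.5 Cases (ii) and (iii) of part (b)

Mark every entry of column $j$, in both samples, independently with probability $\pi_j=\varepsilon_j/2$. Declare exactly the marked entries missing. Using these marks, apply B.1 to the columns of the second sample with $\Gamma_j\ne0$, and leave the other columns unchanged.

Work under the averaged alternative, and write $\Lambda=\log(2nd)$. In case (ii), Bernstein's inequality shows that with high probability every entry of $UU^\top/m-I_n$ is $O(\Lambda/\sqrt m)$. In both cases we then have $\omega_a\lesssim c_0\varepsilon_j/\Lambda$ throughout column $j$.

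Given $U$, the variables $y_a$ and $\mu_a$ are centred normal. A union bound gives $|y_a|\lesssim\sqrt\Lambda$ and $|\mu_a|\lesssim\omega_a\sqrt\Lambda$ for all entries, with high probability. By (9), $\lambda_a\le Cc_0\varepsilon_j\le\pi_j$ for small $c_0$.

Adjusting constants, no entry is forced with probability at least $1-\delta$. On this event the original and modified data agree on every observed entry. The modified data follow the null law, and the conditional law of the marks given those data is a mechanism. The average power is therefore at most $\alpha+\delta$. This completes the proof of Theorem 3.2. ∎

### C Proof for the convex programming test

**Validity.** If $U$ and $W$ both obey the bounds $L_j$, the penalty for one entry in Definition 3.3 lies in $[0,24tL_j^2]$. Changing one entry in column $j$ of $U$ therefore changes $\Phi(U)$ by at most $24tL_j^2$. Hence, for every $\sigma$,
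$$|T(\hat Z,\sigma)-T(Z,\sigma)|\le\gamma.\tag{11}$$
So (2) implies that $T(Z,\sigma^0)$ is strictly the largest of $T(Z,\sigma^0),\dots,T(Z,\sigma^\nu)$. Under the null these variables are exchangeable, and this event has probability at most $1/(\nu+1)\le\alpha$.

**Truncation preserves the signal.** Discarding and truncating coordinates is an odd 1-Lipschitz map. The rows of $V$ therefore satisfy the assumptions of Section A. Let $r'$ be the Frobenius distance between their two covariance matrices.

Each row of $\Delta$ has norm at most $\kappa$, so discarding columns reduces $r^2$ by at most $2\kappa^2|J^c|\lesssim R_1$.

Let $z$ be a row restricted to $J$, and let $w$ be its truncation. For large $K$, (7) gives
$$\mathbb E|w-z|^2\le K^2\sum_{j\in J}\tilde\varepsilon_j\lesssim R_1.$$
For a scalar random variable $g$, both $|\mathbb E(gw)|$ and $|\mathbb E(gz)|$ are at most $\sqrt\kappa\,\|g\|_2$. Apply this to the rows and columns of $ww^\top-zz^\top=(w-z)w^\top+z(w-z)^\top$. It gives $\|\mathbb E(ww^\top-zz^\top)\|_F\lesssim\sqrt{R_1}$. Thus
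$$r'\ge r-C\sqrt{R_1}.\tag{12}$$

**The function $\Phi$ is close to $\|G\|_F^2$.** Fix $\sigma$, let $U$ be $V_+$ or $V_-$, and write $G=G(U)$ and $g=GU/t$. Taking $W=U$ shows that $\Phi(U)\le\|G\|_F^2$.

If $\|G\|\le t$, we may take $B=G$ to obtain
$$H(U+E)\ge\|G\|_F^2+4t\langle g,E\rangle-2t\|E\|_F^2.$$
Add the penalty and minimise over each entry of $E$. This gives
$$0\le\|G\|_F^2-\Phi(U)\le2t\sum_{a,j}(|g_{aj}|-L_j)_+^2.\tag{13}$$

To bound $\|G\|$, let $S$ be a uniformly random set of rows. Then $G$ is four times the average of the $S\times S^c$ block of $UU^\top$, padded with zeros. Given $U_{S^c}$, the rows of $U_SU_{S^c}^\top/\|U_{S^c}\|$ satisfy the assumptions of Section A in dimension at most $n$. Two applications of (6) give
$$\mathbb E\|G\|\le4\,\mathbb E\|U_SU_{S^c}^\top\|\lesssim\sqrt n\;\mathbb E\|U\|\lesssim\sqrt{n(n+d)}.$$
The constant does not depend on $K$. For large $K$, therefore, $\|G\|\le t$ with high probability.

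Next, $(GU)_{aj}=\langle U_a,v\rangle$, where $v=\sum_{b\ne a}U_{bj}U_b$ is independent of $U_a$. Also $|v|\le\|U\|\,|U_{\cdot j}|$. By (6),
$$\|(GU)_{aj}\|_p\lesssim\sqrt{p\,(n+d+p)(n+p)},$$
again with a constant free of $K$. If $\varepsilon_j>0$, then $p=\ell_j+2\lesssim n$, so $\|g_{aj}\|_p\le L_j/e$ for large $K$. Columns with $\varepsilon_j=0$ contribute nothing to (13). By (7), the right side of (13) has expectation
$$O\Big(tn\sum_{j\in J}\tilde\varepsilon_j\Big)=O(n^2R_1).$$

**Power.** From (1),
$$n^2q(V,\sigma)=2\|G(V_+)\|_F^2+2\|G(V_-)\|_F^2-\|G(V)\|_F^2.$$
Hence, with high probability for each of the $\nu+1$ labellings,
$$T(Z,\sigma)=q(V,\sigma)+n^{-2}\|G(V)\|_F^2+O(R_1).$$
The middle term does not depend on $\sigma$. By Lemma A.1,
$$T(Z,\sigma^0)-\max_{i\ge1}T(Z,\sigma^i)\ge r'^2/2-CR_1.$$
Finally, $\mathbb Ek_j\le2n\varepsilon_j$ gives $\mathbb E\gamma\lesssim R_1$, so $\gamma\lesssim R_1$ with high probability. By (12), the last display exceeds $4\gamma$ when $r^2$ is a sufficiently large multiple of $R_1$. Then (11) implies (2). The inequality $R_1\le2R(\tilde\varepsilon)$ for $n\le d$ follows from $1+\tau\le2\tau$. ∎

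### D Proof for the test based on admissible completions

In this section $n\ge d$, and $\tilde R=R(\tilde\varepsilon)$. We use three elementary facts.

First, $h$ is increasing and concave on $[0,2n]$. Its tangent at $2n\varepsilon_j$ gives $h(k_j)\le k_j\log(1/\varepsilon_j)+2n\varepsilon_j\le nx_j$.

Second, $d+h(1)\lesssim\sqrt{nd}=n\tau$.

Third, under a mechanism with rates $\varepsilon$ we have $\|x_j\|_2\le4\tilde\varepsilon_j$. Since $\tau\le1$ and $\tilde\varepsilon_j\le1$, it follows that $\mathbb Eb(k)\lesssim\tilde R$.

**Lemma D.1.** Suppose that, in each column $j$, the matrices $W$ and $W'$ differ only on a set $S_j$ of $k_j$ rows, and that $b(k)<\infty$. Suppose both matrices are regular on every $S_j$ and on every singleton. For any $\sigma$, put $A=D(W',\sigma)-D(W,\sigma)$. Then, with constants depending only on $K$,
$$\|A\|_F^2\lesssim\sum_j(x_j^2+\tau^2x_j)\le b(k),\tag{14}$$
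$$|\langle M,A\rangle|\lesssim b(k)\quad\text{for every $M$ that is flat for }W,\tag{15}$$
$$q(W',\sigma)-q(W,\sigma)=2\langle D(W,\sigma),A\rangle+O(b(k)).\tag{16}$$

*Proof.* Put $E=W'-W$, and let $\sigma E$ denote $E$ with row $a$ multiplied by $\sigma_a$. Regularity gives $|E_{\cdot j}|^2\le4Knx_j$. The matrix $A$ is the symmetric part of $n^{-1}(\sigma E)^\top(W+W')$. Therefore
$$\|A\|_F^2\le\frac1{n^2}\sum_j|E_{\cdot j}|^2\,\|(W+W')_{S_j}\|^2\le16K^2\sum_jx_j(\tau^2+x_j),$$
which is (14).

For (15), write
$$n\langle M,A\rangle=2\langle\sigma E,WM\rangle+\langle\sigma E,EM\rangle.$$
The last term is at most $K\tau\|E\|_F^2\lesssim n\tau\sum_jx_j$ in absolute value. Put $g=WM/(K\tau)$. For $a\in S_j$,
$$|g_{aj}E_{aj}|\le\tfrac12\ell_j+E_{aj}^2+\tfrac12\big(|g_{aj}|-\sqrt{\ell_j}\big)_+^2.$$
Sum over these entries, using flatness, $k_j\ell_j\le nx_j$ and $\tilde\varepsilon_j\le x_j$. The total is $O(n\sum_jx_j)$, which proves (15).

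Finally, regularity on singletons and on the sets $S_j$ gives
$$\sum_a\big||W'_a|^4-|W_a|^4\big|\le2K\{d+h(1)\}\sum_j\sum_{a\in S_j}(W_{aj}^2+W_{aj}'^{\,2})\lesssim n^2\tau\sum_jx_j.$$
Together with (1) and (14), this proves (16). ∎

**Lemma D.2.** Let $P,Q\in\mathcal P_\kappa$, and let $K$ be sufficiently large. With high probability, $Z$ is admissible and $D(Z,\sigma^0)-\Delta$ is flat for $Z$.

*Proof.* There are at most $e^{h(s)}$ sets of $s$ rows, and $h(s)\ge\max\{s,\log(2en)\}$ for $s\ge1$. Apply (6) to each such set, both for the whole matrix and for each of its $d\le n$ columns, with $x$ a large multiple of $h(s)$. A union bound shows that $Z$ is regular on every set with high probability.

Now fix $\sigma$ and a deterministic symmetric $M_0$ with $\|M_0\|\lesssim\tau$. Put $N=n^{-1}\sum_a\sigma_a\xi_a$ and $M=N+M_0$. By (5) and (6), the event
$$\mathcal E=\big\{\|N\|\le C\tau,\ \max_a|Z_a|^2\le Cn\tau\big\}$$
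has high probability.

The matrix $M^{(a)}=M-\sigma_a\xi_a/n$ is independent of $Z_a$, and $\|M^{(a)}\|\le C'\tau$ on $\mathcal E$. Moreover,
$$(ZM)_{aj}=(M^{(a)}Z_a)_j+\frac{\sigma_a}n\big\{|Z_a|^2Z_{aj}-(\Sigma_aZ_a)_j\big\}.$$
For the first term, bound $\mathbf 1_{\mathcal E}$ by $\mathbf 1\{\|M^{(a)}\|\le C'\tau\}$ and condition on $M^{(a)}$. For the second, use $|Z_a|^2\le Cn\tau$ and $1/n\le\tau$. This gives
$$\|\mathbf 1_{\mathcal E}(ZM)_{aj}\|_p\lesssim\tau\sqrt p\qquad(p\ge2).$$
For large $K$, apply (7) to $\mathbf 1_{\mathcal E}(ZM)_{aj}/(K\tau)$ with $L=\sqrt{\ell_j}$. Markov's inequality then shows that $M$ is flat for $Z$ with high probability.

Taking $\sigma=\sigma^0$ and $M_0=0$ proves the last claim of the lemma.

For uniform $\sigma$, we have $|\bar\sigma|\lesssim n^{-1/2}\le\tau$ with high probability. We may then take $M_0=\bar\sigma\Delta$, for which $M=D(Z,\sigma)$. With Lemma A.1, and after enlarging $K$, condition (3) fails with probability at most $\alpha\delta$ over $(Z,\sigma)$. By Markov's inequality, the probability that it fails for more than a fraction $\alpha$ of the labellings is at most $\delta$. ∎

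*Proof of Theorem 3.6.* We first prove validity. Say that $W$ is *near* $Z$ if the column counts $k$ of the entries in which they differ satisfy $b(k)\le K\tilde R$. Call $(Z,\sigma)$ *extreme* if some admissible $W$ near $Z$ has $q(W,\sigma)>K'\tilde R$. Since $b$ is increasing, rejection implies that $(Z,\sigma^0)$ is extreme. These conditions are semialgebraic, and hence measurable.

Fix any matrix $Z$. We claim that $(Z,\sigma)$ is extreme for at most a fraction $\alpha$ of the labellings. This is clear if no admissible matrix is near $Z$. Otherwise fix one such matrix $W^\circ$, and let $\sigma$ satisfy (3) for $W^\circ$.

Let $W$ be any admissible matrix near $Z$. The column counts of the differences between $W$ and $W^\circ$ satisfy $b(k)\le4K\tilde R$, because $b(k'+k'')\le2b(k')+2b(k'')$. By (3), (15) and (16),
$$q(W,\sigma)\le Kd/n+O(\tilde R)\le K'\tilde R,$$
provided $K'$ is large in terms of $K$. Thus $(Z,\sigma)$ is not extreme. At least a fraction $1-\alpha$ of the labellings satisfy (3) for $W^\circ$, which proves the claim.

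Let $Z^\sigma$ be obtained by exchanging rows $a$ and $n+a$ whenever $a\le n$ and $\sigma_a=-1$. Admissibility and nearness are preserved by such exchanges. Hence $(Z,\sigma)$ is extreme exactly when $(Z^\sigma,\sigma^0)$ is. Under the null, $Z^\sigma$ has the law of $Z$. Averaging over $\sigma$ shows that the rejection probability is at most $\alpha$.

For power, note that the true matrix $Z$ is itself a completion. With high probability it is admissible by Lemma D.2, and $b(k)\le K\tilde R$ by Markov's inequality. Lemma A.1 gives $q(Z,\sigma^0)\ge r^2/2-Cd/n$. Thus (4) holds when $r^2$ is a sufficiently large multiple of $\tilde R$. ∎

### E Proofs for the tests under further assumptions

Let $S_j$ be the set of rows in which variable $j$ is missing. Find a completion $W$ that is regular on every $S_j$ and on every singleton. These conditions form a semidefinite feasibility problem of polynomial size. A solution with $2K$ in place of $K$ is enough, so exact arithmetic is unnecessary. If no solution is found, do not reject. By Lemma D.2, the true data solve the problem with high probability, whatever the mechanism.

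*Proof of Theorem 4.1(a).* Reject if $b(k)\le K\tilde R$ and $q(W,\sigma^0)>K'\tilde R$.

Write $D(Z,\sigma^0)=\Delta+N$. With high probability $Z$ is regular, $N$ is flat for $Z$, and the first bound of Lemma A.1 holds. Suppose also that $b(k)\le K\tilde R$. Apply Lemma D.1 to $Z$ and $W$, bounding $\langle\Delta,A\rangle$ by the Cauchy–Schwarz inequality. This gives
$$|q(W,\sigma^0)-r^2|\lesssim\tilde R+r\sqrt{\tilde R}.$$
For $r=0$, this gives level $\alpha$ when $K'$ is large. Under a mechanism with rates $\varepsilon$, the condition on $b(k)$ holds with high probability. The same bound then gives the claimed power. ∎

*Proof of Theorem 4.1(b).* Form two disjoint batches, each with $n'=\lfloor n/2\rfloor\ge d$ rows from each sample. Complete the batches separately as above, with $n'$ in place of $n$. Let $D_1$ and $D_2$ be the resulting differences of second-moment matrices. Reject if
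$$\sum_j(x_j^2+x_jd/n')\le KR_2\ \text{ in both batches},\qquad\text{and}\qquad\langle D_1,D_2\rangle>K'R_2.\tag{17}$$

Write $D_i=\Delta+N_i+A_i$, where $N_i$ is the sampling error of the true batch and $A_i$ is the change caused by completion. Set $A_i=0$ if no completion is found. Then
$$\langle D_1,D_2\rangle=\langle\Delta+A_1,\Delta+A_2\rangle+\langle\Delta+A_1,N_2\rangle+\langle N_1,\Delta+A_2\rangle+\langle N_1,N_2\rangle.$$

Under a row-wise mechanism, $(N_1,A_1)$ is independent of $(N_2,A_2)$. Condition on one batch and apply (8) and Chebyshev's inequality to the other. With high probability,
$$|\langle\Delta+A_1,N_2\rangle|\lesssim\tau\|\Delta+A_1\|_F,\qquad|\langle N_1,\Delta+A_2\rangle|\lesssim\tau\|\Delta+A_2\|_F.$$
The second bound in (8) similarly gives $|\langle N_1,N_2\rangle|\lesssim\tau^2$.

Both true batches are regular with high probability. If the first condition in (17) also holds, then (14) gives $\|A_i\|_F^2\lesssim R_2$. Therefore
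$$|\langle D_1,D_2\rangle-r^2|\lesssim R_2+r\sqrt{R_2}.$$
Under a mechanism with rates $\varepsilon$, the first condition in (17) holds with high probability for large $K$. The level and the power now follow as in part (a). ∎
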